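\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Gain}{Gain}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Step}{Step}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tot}{\omega_{\mathrm{tot}}}
\newcommand{\Ot}{\widetilde{O}}

\title{Bounded-Degree Potential Problems in $\Ot(\log^3 n)$ Deterministic\\
and $o(\log^3 n)$ Randomized LOCAL Rounds}
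\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{local potential problem} is solved by any labeling of a graph in which no node can lower a sum of local costs by changing its own label. The standard example is \emph{locally optimal cut}. Balliu et al.\ showed that, on graphs of bounded degree, every such problem can be solved in $O(\log^6 n)$ randomized and $\Ot(\log^8 n)$ deterministic rounds of the LOCAL model. Here $\Ot$ hides $\poly(\log\log n)$ factors.

For the same problems and graphs, we lower the deterministic bound to $\Ot(\log^3 n)$ and the randomized bound to $O(\log^3 n/\log\log n)$. For locally optimal cut on graphs of arbitrary maximum degree $\Delta\ge2$, these bounds are multiplied by $\Delta\log\Delta$ and by $\Delta$, respectively.

The deterministic algorithm computes one network decomposition and extracts from it, at low cost, $O(\log n)$ clusterings adapted to the current labeling. The randomized algorithm performs many optimization steps for the communication cost of one. Its analysis reduces local optimality to a statement about the lengths of walks in the graph.
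\end{abstract}

\section{Introduction}

We give faster distributed algorithms for locally optimal cuts (Section~\ref{sec:intro-cut}), and for the whole class of problems that are governed by a local potential (Section~\ref{sec:intro-lop}). Throughout, $\Ot$ hides $\poly(\log\log n)$ factors only.

\subsection{Locally optimal cuts}\label{sec:intro-cut}

Color the nodes of a graph with two colors, and call a node \emph{unhappy} if more than half of its neighbors share its color. The coloring is a \emph{locally optimal cut} if no node is unhappy. Recoloring an unhappy node lowers the number of monochromatic edges, so sequential local search finds such a cut. In the LOCAL model \cite{Lin92} this is of little direct use, since one recoloring can trigger another along a path of linear length.

\paragraph{Prior work.}
On bounded-degree graphs the problem needs $\Omega(\log n)$ deterministic and $\Omega(\log\log n)$ randomized rounds \cite{BHL19}. Balliu, Boudier, d'Amore, Kuhn, Olivetti, Schmid, and Suomela \cite{BBD26} gave the first polylogarithmic algorithms for such graphs. For maximum degree $\Delta$ they take $O(\Delta^2\log^6 n)$ randomized and $\Delta^2\cdot\Ot(\log^8 n)$ deterministic rounds. The same paper proves a lower bound of $\Omega(\min\{\Delta,\sqrt n\})$.

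Chang and Dolatabadi \cite{CD26} study a relaxation. A cut is \emph{$\alpha$-locally balanced} if every node has at least an $\alpha$ fraction of its neighbors on the other side. They reach every constant $\alpha<1/4$ in $\Ot(\log^2 n)$ deterministic rounds. For locally optimal cuts, the case $\alpha=1/2$, they list the bounds of \cite{BBD26}.

\paragraph{Our contribution.}
For $\Delta\ge2$, we find a locally optimal cut in $\Delta\log\Delta\cdot\Ot(\log^3 n)$ deterministic rounds, or in $O(\Delta\log^3 n/\log\log n)$ randomized rounds. For every constant $\alpha<1/2$ we also find an $\alpha$-locally balanced cut in $\Ot(\log^3 n)$ deterministic rounds, whatever the degrees are (Corollary~\ref{cor:cut}).

\subsection{Local potential problems}\label{sec:intro-lop}

The number of monochromatic edges is a sum of local terms, and every unhappy node can lower it. The \emph{locally optimal problems} (LOPs) of \cite{BBD26} are locally checkable problems with these two features; defective coloring is another example. The main theorem of \cite{BBD26} solves every LOP on bounded-degree graphs in polylogarithmic time.

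\paragraph{Our contribution.}
We improve this theorem in both models. For every LOP on graphs of constant maximum degree, the round complexities are as follows (Corollary~\ref{cor:lop}).
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
 & Deterministic & Randomized, with high probability\\
\hline
Balliu et al.\ \cite{BBD26} & $\Ot(\log^8 n)$ & $O(\log^6 n)$\\
This paper & $\Ot(\log^3 n)$ & $O(\log^3 n/\log\log n)$\\
\hline
\end{tabular}
\end{center}
Our deterministic bound needs its own algorithm: general derandomization \cite{GHK18,GG24} would turn our randomized bound into $\Ot(\log^5 n)$.

For unbounded degrees, the bounds of \cite{BBD26} are quadratic in $\Delta^r\Lambda/\lambda$, where $r$ is the radius of the problem and $\Lambda/\lambda$ compares its largest and smallest improvements. Our randomized bound is linear in this quantity, and our deterministic bound is linear up to a logarithm. As in \cite{BBD26}, messages and local computation are unrestricted.

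\paragraph{Open questions.}
We do not determine the complexity of the class. For bounded degrees, the deterministic complexity of locally optimal cut now lies between $\Omega(\log n)$ and $\Ot(\log^3 n)$. Can the exponent $3$ be lowered by a constant, even with randomness? Does any LOP need $\omega(\log n)$ rounds?

\subsection{New techniques and key ideas}

\paragraph{Informal intuition.}
We keep the outline of \cite{BBD26}: cluster the graph, improve the labeling inside the clusters, and repeat while demanding a slightly larger gain from each change. We express this demand as a price on changing labels, as in Ekeland's variational principle \cite{Eke74}, and let each cluster minimize potential plus price exactly. Progress is measured by the \emph{residual}, the best net gain that any relabeling of the whole graph could still achieve.

There are $O(\log n)$ steps, so the price may rise by about $1/\log n$ per step. A step halves the residual if cluster boundaries are rarer than this, which takes clusters of diameter $O(\log^2 n)$. Both algorithms start from this count of $\log^3 n$. One removes the randomness almost for free, and the other gets below the count.

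\paragraph{Key property (Section~\ref{sec:analysis}).}
We localize the residual with slowly varying weights, a device that Conley and Tamuz \cite{CT21} used for unfriendly colorings. We prove that residual survives a sequence of steps only along walks that visit a cluster boundary of every step in turn, and that it decays exponentially with the length of the walk. This holds for arbitrary clusterings, so consecutive clusterings may be strongly dependent.

\paragraph{Randomized algorithm (Section~\ref{sec:description}).}
From one sample of exponential shifts \cite{MPX13} we derive $m$ clusterings, by grouping nodes according to growing sets of almost-closest centers. Because these sets are nested, all $m$ steps together need communication over only $O(1)$ cluster radii. The cost per step is then proportional to the logarithm of the growth of balls at that radius, and the radius is ours to choose. We use $\Theta(\log\log n)$ different radii. The growth ratios telescope, as in \cite{FRT04}, so every node has small growth at half of the radii.

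\paragraph{Deterministic algorithm (Sections~\ref{sec:derand} and~\ref{sec:det}).}
A deterministic clustering should keep its boundary away from the best global relabeling, which no node knows. It suffices to avoid the places that a randomized step is likely to change, and these probabilities can be computed locally. Computing a clustering for such weights from scratch in each step would be too slow. We compute one network decomposition \cite{GG24} in advance. After that, each node has only $O(\log n)$ candidate clusters, and local rounding \cite{FGG23} selects among them quickly. This selection follows the cluster subsampling of \cite{GGH23}. Sharing work between many rounding steps is also a theme of \cite{GG23,GG24}.

\section{Preliminaries}

\subsection{Notation and definitions}

The network is a graph $G=(V,E)$ with $n$ nodes. Nodes know $n$ and have distinct identifiers of $O(\log n)$ bits. In one round of the LOCAL model, each node exchanges arbitrary messages with its neighbors and performs an arbitrary computation.

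In a given graph, $\NN_t[v]$ is the set of nodes within distance $t$ of $v$, and $\NN[A]$ is the set $A$ together with its neighbors. The power $G^t$ joins distinct nodes at distance at most $t$. A set $A$ is \emph{$D$-bounded} in a graph $F$ if any two nodes in the same component of $F[A]$ are at distance at most $D$ in $F$.

\subsection{Problems of interest}

\begin{definition}[Local potential]
Each node $v$ has a finite nonempty set of labels, and a \emph{labeling} $x$ picks one label $x(v)$ per node. A \emph{local potential} of radius $r\ge1$ is a finite sum $\Phi=\sum_f f$ of real functions of the labeling, called \emph{terms}. Each term $f$ depends only on the labels in a nonempty set $V_f$, its \emph{scope}, whose nodes are at pairwise distance at most $2r$ in $G$. Each node knows its labels and the terms whose scope contains it. We write $\omega_f=\max f-\min f$ and $\tot=\sum_f\omega_f$.
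\end{definition}

The radius $r$ is always a constant. We set $H=G^{2r}$, so every scope is a clique of $H$ and a round in $H$ costs $O(1)$ rounds in $G$. Distances and neighborhoods refer to $H$ unless we name another graph. The \emph{owner} $o(f)$ of a term is the node of $V_f$ with the smallest identifier.

Let $M_f(x,y)=\omega_f$ if $x$ and $y$ differ somewhere on $V_f$, and $M_f(x,y)=0$ otherwise. The \emph{movement} between $x$ and $y$ is $M(x,y)=\sum_f M_f(x,y)$. Each $M_f$ is symmetric and obeys the triangle inequality.

\begin{definition}[Stable labeling]
A labeling $x$ is \emph{$\eps$-stable} if every labeling $y$ satisfies
\[
\Phi(x)-\Phi(y)\le \eps M(x,y)+\tot/n^4 .
\]
\end{definition}

\begin{definition}[Potential problem]
A labeling problem is a \emph{potential problem of spread $\kappa\ge1$} if there are a local potential $\Phi$ and a number $\lambda>0$ with the following properties.
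\begin{itemize}
\item In every labeling that is not a solution, some node can lower $\Phi$ by at least $\lambda$ by changing only its own label.
\item Every node $v$ satisfies $\sum_{f:\,v\in V_f}\omega_f\le\kappa\lambda$.
\end{itemize}
We assume that the nodes know $\kappa$.
\end{definition}

Every LOP in the sense of \cite[Definition~2.7]{BBD26} has this form. The label of a node consists of the outputs on the node and on its half-edges. There is one term per node, namely the cost of its radius-$r$ neighborhood in $G$, and $\lambda$ is the minimum improvement of the LOP. Let $\Lambda$ bound the change of a single term under any relabeling; this is the role of $\Lambda$ in the analysis of \cite{BBD26}. A node lies in at most $\Delta^r+1$ scopes, so we can take $\kappa=(\Delta^r+1)\Lambda/\lambda$. For a fixed LOP and constant $\Delta$, this is a constant.

\begin{lemma}\label{lem:reduction}
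If $n\ge2$ and $\kappa\le n$, every $\frac1{2\kappa}$-stable labeling solves a potential problem of spread $\kappa$.
\end{lemma}
\begin{proof}
Relabeling one node has movement at most $\kappa\lambda$, and $\tot\le n\kappa\lambda\le n^2\lambda$. So it lowers $\Phi$ by at most $\lambda/2+\lambda/n^2<\lambda$.
\end{proof}

A global minimizer of $\Phi$ is $0$-stable, solves the problem, and can be found in $O(n)$ rounds. We output one if $\kappa>n$, if $\eps<1/n$, or if $n$ is below a suitable constant; this is within all our time bounds. From now on the task is to find an $\eps$-stable labeling, where $1/n\le\eps\le1$ and $n$ is large.

\section{The algorithm}

\subsection{Preliminary definitions and results}

\begin{definition}[Gain and residual]
For a \emph{price} $\beta\ge0$, let
\[
\Gain_\beta(x,y)=\Phi(x)-\Phi(y)-\beta M(x,y),
\qquad
\Res_\beta(x)=\max_y\Gain_\beta(x,y).
\]
\end{definition}

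The residual lies in $[0,\tot]$ and is nonincreasing in $\beta$. A labeling $x$ is $\eps$-stable exactly when $\Res_\eps(x)\le\tot/n^4$. By the triangle inequality for $M$,
\begin{equation}\label{eq:triangle}
\Gain_\beta(x,x')+\Gain_\beta(x',y)\le\Gain_\beta(x,y).
\end{equation}

\begin{definition}[Step]
For $I\subseteq V$, the labeling $\Step(x,I,\beta)$ maximizes $\Gain_\beta(x,y)$ among the labelings $y$ that agree with $x$ outside $I$.
\end{definition}

A scope meets at most one component of $H[I]$, so this maximization splits into independent problems, one per component. Each component breaks ties by a fixed rule based on identifiers. The new labels in a component $C$ thus depend only on the terms that meet $C$ and on the old labels in $\NN[C]$. If $I$ is $D$-bounded, the step takes $O(D+1)$ rounds.

\subsection{Algorithm description}\label{sec:description}

The randomized algorithm uses the parameters
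\[
k=\lceil\ln n\rceil,\qquad
q=\Bigl\lfloor\tfrac12\log_{12}k\Bigr\rfloor,\qquad
h=\frac{2k}{q},\qquad
\theta=\frac{\eps}{700k},\qquad
w=\Bigl\lceil\frac8\theta\Bigr\rceil .
\]
It works at $q\ge1$ \emph{scales}. For $i=1,\dots,q$, let
\[
m_i=12^i q,\qquad L_i=48hm_iw=96\cdot12^ikw .
\]
Since $q^2\le12^q\le\sqrt k$, every $m_i$ is an even integer with $12\le m_i\le h$.

\begin{algo}[Randomized]\label{alg:rand}
Start with any labeling $x$ and set $t=0$. For $i=1,\dots,q$, run $\lceil32k/(qm_i)\rceil$ \emph{phases} with $m=m_i$ and $L=L_i$. Each phase is as follows.
\begin{enumerate}
\item Every node $c$ draws a fresh independent exponential shift $\xi_c$ of rate $\mu=1/(24mw)$.
\item Let $a_c(u)=\dist(u,c)-\xi_c$ and $a(u)=\min_{c\in\NN_{4L}[u]}a_c(u)$. For $j=0,\dots,m$, let
\[
S_j(u)=\{c\in\NN_{4L}[u] : a_c(u)\le a(u)+jw\}.
\]
\item Let $I_j$ be the set of nodes $u$ such that $S_j(u')=S_j(u)$ for all neighbors $u'$ of $u$.
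\item For $j=1,\dots,m$: increase $t$ by one and replace $x$ by $\Step(x,I_j,\beta_t)$, where $\beta_t=20t\theta$.
\end{enumerate}
Output $x$ after the last phase.
\end{algo}

Running the $m$ steps of a phase one after another would take order $mL$ rounds. The next lemma saves the factor $m$.

\begin{lemma}\label{lem:execution}
A phase can be executed in $O(L)$ rounds, for all values of the shifts.
\end{lemma}
\begin{proof}
Fix a node $v$ and let $X_j=\{u:S_j(u)\subseteq S_m(v)\}$. The sets $S_j(u)$ are nonempty and grow with $j$. Hence
\[
v\in X_m\subseteq\dots\subseteq X_0\subseteq\NN_{8L}[v],
\]
where the last inclusion holds because a node of $S_0(u)\subseteq S_m(v)$ is within distance $4L$ of both $u$ and $v$.

Let $C$ be a component of $H[I_j]$ that meets $X_j$. By the definition of $I_j$, the set $S_j(u)$ is the same for all $u\in\NN[C]$, so $\NN[C]\subseteq X_j$. Therefore the labels on $X_j$ after step $j$ are determined by the labels on $X_j\subseteq X_{j-1}$ before it. Node $v$ collects its radius-$(12L+2)$ neighborhood, which determines all sets $S_j(u)$ with $u\in\NN_{8L+1}[v]$. It then computes the labels on $X_1,\dots,X_m$ in turn, with no further communication.
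\end{proof}

The number of steps at scale $i$ lies between $32k/q$ and $32k/q+m_i\le34k/q$. So there are $J\le34k$ steps in total, and
\begin{equation}\label{eq:price}
\beta_J+8\theta\le\eps\le1 .
\end{equation}
By Lemma~\ref{lem:execution}, the cost per step is $O(L_i/m_i)=O(hw)$. The running time is thus $O(khw)=O(k^3/(\eps q))$. Section~\ref{sec:analysis} proves correctness, which gives the following theorem.

\begin{theorem}\label{thm:rand}
For every local potential of constant radius and every $\eps\in(0,1]$, an $\eps$-stable labeling can be computed with probability at least $1-2n^{-4}$ in
\[
O\!\left(\frac{\log^3 n}{\eps\log\log n}\right)
\]
rounds of the randomized LOCAL model.
\end{theorem}

\subsection{Derandomization}\label{sec:derand}

We use two clustering lemmas, proved in Section~\ref{sec:det}. Both concern an arbitrary $n$-node graph $F$ and a parameter $\delta\in[n^{-2},1/2]$. The first is a version of the clustering of \cite{MPX13}.

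\begin{lemma}\label{lem:mpx}
There is an algorithm in which each node draws one value from a fixed finite distribution, and which always outputs, after $O(\delta^{-1}\log n)$ rounds, an $O(\delta^{-1}\log n)$-bounded set $A$. Every node $v$ satisfies $\Pr[v\notin A]\le\delta$.
\end{lemma}

\begin{lemma}\label{lem:prepared}
After a deterministic preprocessing of $\delta^{-1}\cdot\Ot(\log^2 n)$ rounds, any number of the following queries can be answered deterministically, each in $\delta^{-1}\log(1/\delta)\cdot\Ot(\log n)$ rounds. Given a number $\pi(v)\ge0$ at each node $v$, find a $(\delta^{-1}\cdot\Ot(\log n))$-bounded set $A$ with $\pi(V\setminus A)\le\delta\,\pi(V)$.
\end{lemma}

We apply both lemmas to $F=H^3$. If $A$ is $D$-bounded in $H^3$, then its neighborhood $\NN[A]$ in $H$ is $(3D+2)$-bounded in $H$. This neighborhood contains the scope of every term whose owner is in $A$.

\begin{algo}[Deterministic]\label{alg:det}
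Let $J=\lceil4\log_2n\rceil$, $\eta=\eps/J$, and $\delta=\eta/4$. Run the preprocessing of Lemma~\ref{lem:prepared} and start with any labeling $x$. For $t=1,\dots,J$, do the following.
\begin{enumerate}
\item Let $Y=\Step(x,\NN[A],t\eta)$, where $A$ is the random set of Lemma~\ref{lem:mpx}. Without sampling $Y$, each node $v$ computes
\[
\pi(v)=\sum_{f:\,o(f)=v}\E\,M_f(x,Y).
\]
\item Let $A'$ be the answer of Lemma~\ref{lem:prepared} to the query $\pi$.
\item Replace $x$ by $\Step(x,\NN[A'],t\eta)$.
\end{enumerate}
Output $x$.
\end{algo}

The restriction of $Y$ to $\NN_1[v]$ depends only on the inputs, labels, and random values within distance $O(\delta^{-1}\log n)$ of $v$. So $v$ finds $\pi(v)$ by collecting this neighborhood and enumerating the finitely many outcomes. As $\delta^{-1}=O(\eps^{-1}\log n)$, the preprocessing and the $J$ iterations fit in the following bound. Section~\ref{sec:det} proves correctness.

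\begin{theorem}\label{thm:det}
For every local potential of constant radius and every $\eps\in(0,1]$, an $\eps$-stable labeling can be computed in $\eps^{-1}\log(2/\eps)\cdot\Ot(\log^3 n)$ rounds of the deterministic LOCAL model.
\end{theorem}

Together with Lemma~\ref{lem:reduction}, the two theorems give our main result.

\begin{corollary}\label{cor:lop}
A potential problem of constant radius and spread $\kappa$ can be solved in $\kappa\log(2\kappa)\cdot\Ot(\log^3n)$ deterministic rounds, and with high probability in $O(\kappa\log^3n/\log\log n)$ randomized rounds. In particular, every LOP on graphs of constant maximum degree can be solved in $\Ot(\log^3n)$ deterministic and $O(\log^3n/\log\log n)$ randomized rounds.
\end{corollary}

\begin{corollary}\label{cor:cut}
The bounds of Corollary~\ref{cor:lop} hold with $\kappa=\Delta$ for locally optimal cut. For $0<\eps<1/2$, they hold with $\kappa=1/\eps$ for $(\frac12-\eps)$-locally balanced cut.
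\end{corollary}
\begin{proof}
Take one term per edge, equal to $1$ if the edge is monochromatic and to $0$ otherwise. For locally optimal cut this gives $\lambda=1$ and spread $\Delta$. Now consider an $\eps$-stable cut with $\eps\ge1/n$, and a node $v$ of positive degree. The number of monochromatic edges at $v$, minus the number of cut edges at $v$, is at most $\eps\deg(v)+|E|/n^4\le2\eps\deg(v)$. So at least $(\frac12-\eps)\deg(v)$ edges at $v$ are cut.
\end{proof}

\section{Analysis of the randomized algorithm}\label{sec:analysis}

Let $x_t$ be the labeling of Algorithm~\ref{alg:rand} after $t$ steps, and let $\beta_0=0$. We track the location of the residual with weights.

\begin{definition}[Weights]
A \emph{weight} is a function $W\colon V\to\mathbb{R}_{\ge0}$. It is \emph{slow} if $W(u)\le e^\theta W(v)$ for all adjacent $u$ and $v$. Let $W_f=W(o(f))$ and
\[
\Phi^W=\sum_fW_ff,\qquad M^W=\sum_fW_fM_f .
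\]
Define $\Gain^W_\beta$ and $\Res^W_\beta$ as before, with $\Phi^W$ and $M^W$ in place of $\Phi$ and $M$.
\end{definition}

The weighted gain is linear in $W$ and satisfies \eqref{eq:triangle}. An average of slow weights is slow.

\begin{definition}[Escape routes]
Consider a phase with sets $I_1,\dots,I_m$. An \emph{escape route} from $v$ is a sequence $v=u_0,u_1,\dots,u_m$ of nodes in the component of $v$, with $u_j\notin I_j$ for all $j\ge1$. Nodes may repeat. Its \emph{length} is $\ell=\sum_j\dist(u_{j-1},u_j)$. For a weight $W$, let
\[
(\T W)(v)=\max\,e^{-\theta\ell}\,W(u_m),
\]
where the maximum is over all escape routes from $v$ and is $0$ if there are none.
\end{definition}

The weight $\T W$ is random, since it depends on the shifts of the phase. The analysis rests on two lemmas, proved in Section~\ref{sec:technical}. The first traces the residual backwards through one phase.

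\begin{lemma}\label{lem:phase}
Suppose that a phase leads from $x_t$ to $x_{t'}$, and let $W$ be a fixed slow weight. Then $W'=\E[\T W]$ is slow, $W'\le W$, and
\[
\E\Res^{W}_{\beta_{t'}+8\theta}(x_{t'})\le\E\Res^{W'}_{\beta_t+8\theta}(x_t).
\]
\end{lemma}

Number the phases $1,\dots,P$ and let $\T_p$ be the operator of phase $p$. Define nonrandom weights by $W_P\equiv1$ and $W_{p-1}=\E[\T_pW_p]$. The second lemma concerns only the graph, and not the potential.

\begin{lemma}\label{lem:small}
Every node $v$ satisfies $W_0(v)\le2n^{-8}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
We bounded the running time in Section~\ref{sec:description}. Using \eqref{eq:price}, then Lemma~\ref{lem:phase} for every phase, and then Lemma~\ref{lem:small}, we get
\[
\E\Res_\eps(x_J)\le\E\Res^{W_P}_{\beta_J+8\theta}(x_J)\le\Res^{W_0}_{8\theta}(x_0)\le2n^{-8}\,\tot .
\]
By Markov's inequality, $\Res_\eps(x_J)>\tot/n^4$ has probability at most $2n^{-4}$.
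\end{proof}

\subsection{Technical claims and proofs}\label{sec:technical}

A step optimizes without weights. We first show that it is nearly optimal for all weights that vary little. For a weight $Z$, write $\osc_f(Z)=\max_{V_f}Z-\min_{V_f}Z$. Scopes are cliques and $\theta\le1$, so every slow weight $W$ satisfies
\begin{equation}\label{eq:osc}
\osc_f(W)\le(e^\theta-1)W_f\le2\theta W_f .
\end{equation}

\begin{lemma}\label{lem:levelsets}
Let $0\le\beta\le1$ and $x'=\Step(x,I,\beta)$. Let $y$ be a labeling and $Z$ a weight such that every $v\notin I$ has $y(v)=x(v)$ or $Z(v)=0$. Then
\[
\Gain^Z_\beta(x,y)\le\Gain^Z_\beta(x,x')+2\sum_f\osc_f(Z)\,M_f(x',y).
\]
\end{lemma}
\begin{proof}
Let $g_f(z)=f(z)+\beta M_f(x,z)$. Any two values of $g_f$ differ by at most $2\omega_f$. For $\tau>0$, let $y_\tau$ equal $y$ on the nodes with $Z(v)>\tau$, and $x'$ on the other nodes. This labeling agrees with $x$ outside $I$, so the optimality of $x'$ gives
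\begin{equation}\label{eq:optimal}
\sum_f\bigl(g_f(y_\tau)-g_f(x')\bigr)\ge0 .
\end{equation}
Fix $f$. We compare $g_f(y_\tau)$ with $g_f(y)$ when $\tau<Z_f$, and with $g_f(x')$ when $\tau\ge Z_f$. The compared values are equal unless $\min_{V_f}Z\le\tau<\max_{V_f}Z$. They are also equal if $x'$ and $y$ agree on $V_f$. Hence
\[
\int_0^\infty\bigl(g_f(y_\tau)-g_f(x')\bigr)\,d\tau
\le Z_f\bigl(g_f(y)-g_f(x')\bigr)+2\osc_f(Z)\,M_f(x',y).
\]
Sum over $f$. The left side is nonnegative by \eqref{eq:optimal}, and the first terms on the right add up to $\Gain^Z_\beta(x,x')-\Gain^Z_\beta(x,y)$.
\end{proof}

Next we show that a step allows us to lower the weight inside $I$.

\begin{lemma}\label{lem:transport}
Let $4\theta\le\beta\le1$ and $x'=\Step(x,I,\beta)$. Let $U\le W$ be slow weights that are equal outside $I$. Then
\[
\Res^W_{\beta+8\theta}(x')\le\Res^U_{\beta-4\theta}(x).
\]
\end{lemma}
\begin{proof}
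Fix a labeling $y$. The weight $Z=W-U$ vanishes outside $I$, and $\osc_f(Z)\le4\theta W_f$ by \eqref{eq:osc}. By \eqref{eq:triangle} and Lemma~\ref{lem:levelsets},
\begin{equation}\label{eq:inside}
\Gain^Z_\beta(x',y)\le\Gain^Z_\beta(x,y)-\Gain^Z_\beta(x,x')\le8\theta M^W(x',y).
\end{equation}
Now apply Lemma~\ref{lem:levelsets} to the weight $U$ and the labeling $x$ itself. This gives
\[
0\le\Gain^U_\beta(x,x')+4\theta M^U(x,x')=\Gain^U_{\beta-4\theta}(x,x').
\]
Using \eqref{eq:triangle} again, we obtain
\begin{equation}\label{eq:outside}
\Gain^U_\beta(x',y)\le\Gain^U_{\beta-4\theta}(x',y)\le\Gain^U_{\beta-4\theta}(x,y)\le\Res^U_{\beta-4\theta}(x).
\end{equation}
Adding \eqref{eq:inside} and \eqref{eq:outside} yields $\Gain^W_{\beta+8\theta}(x',y)\le\Res^U_{\beta-4\theta}(x)$.
\end{proof}

The residual is convex in the weight, so Jensen's inequality points the wrong way for us. A small increase of the price reverses it.

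\begin{lemma}\label{lem:average}
Let $x$ be a fixed labeling, $U$ a bounded random slow weight, and $0\le\beta\le1-4\theta$. Then $\E\Res^U_{\beta+8\theta}(x)\le\Res^{\E U}_\beta(x)$.
\end{lemma}
\begin{proof}
Let $x^*=\Step(x,V,\beta+4\theta)$, which does not depend on $U$. For every $y$, Lemma~\ref{lem:levelsets} and \eqref{eq:osc} give
\[
\Gain^U_{\beta+4\theta}(x,y)\le\Gain^U_{\beta+4\theta}(x,x^*)+4\theta M^U(x^*,y).
\]
Since $M^U(x^*,y)\le M^U(x,x^*)+M^U(x,y)$, it follows that $\Res^U_{\beta+8\theta}(x)\le\Gain^U_\beta(x,x^*)$. The right side is linear in $U$, so its expectation is $\Gain^{\E U}_\beta(x,x^*)\le\Res^{\E U}_\beta(x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Let the phase have sets $I_1,\dots,I_m$, so $t'=t+m$. Define $U_m=W$ and
\[
U_{j-1}(v)=\max_{u\notin I_j}e^{-\theta\dist(v,u)}\,U_j(u),
\]
where an empty maximum is $0$. The weight $U_{j-1}$ is slow by its form. Because $U_j$ is slow, we have $U_{j-1}\le U_j$, with equality outside $I_j$. Unfolding the recursion gives $U_0=\T W$. So $W'$ is slow and at most $W$.

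Consecutive prices differ by $20\theta$. For $j=1,\dots,m$, Lemma~\ref{lem:transport} therefore gives
\[
\Res^{U_j}_{\beta_{t+j}+8\theta}(x_{t+j})\le\Res^{U_{j-1}}_{\beta_{t+j-1}+16\theta}(x_{t+j-1}).
\]
The residual is nonincreasing in the price, so these inequalities chain to
\[
\Res^W_{\beta_{t'}+8\theta}(x_{t'})\le\Res^{\T W}_{\beta_t+16\theta}(x_t).
\]
The shifts of the phase are independent of $x_t$. Condition on $x_t$ and apply Lemma~\ref{lem:average} with $\beta=\beta_t+8\theta$. All prices are in the required ranges by \eqref{eq:price}.
\end{proof}

It remains to show that escape routes are long. We do so first for a single phase, at a node whose balls grow slowly at the scale of that phase. The bound on $|Q|$ below is the order statistics argument of \cite{MPVX15}.

\begin{lemma}\label{lem:routes}
Consider a phase with parameters $m$ and $L$, and a node $v$ with $|\NN_{5L}[v]|\le e^h|\NN_L[v]|$. Then $\E[(\T\mathbf 1)(v)]\le e^{-m/2}$, where $\mathbf 1$ is the constant weight $1$.
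\end{lemma}
\begin{proof}
Recall that $3\mu mw=1/8$, $\mu L=2h$, and $3mw\le L$. Let
\[
a^*=\min_{c\in\NN_{5L}[v]}a_c(v),\qquad
Q=\{c\in\NN_{5L}[v]:a_c(v)\le a^*+3mw\}.
\]

\emph{The set $Q$ is small.}
We claim that $\Pr[|Q|>m/2]\le e^{-m}$. We may assume that $|\NN_{5L}[v]|>m/2$. Sort these nodes by $a_c(v)$; ties have probability zero. Condition on the set of the first $m/2$ nodes, on the next node, and on its value $z$. The shifts of the first $m/2$ nodes are then independent, each conditioned only on $a_c(v)<z$. By memorylessness, each has $a_c(v)\ge z-3mw$ with probability at most $1-e^{-3\mu mw}\le1/8$. If $|Q|>m/2$, all of them do. This has probability at most $8^{-m/2}\le e^{-m}$.

\emph{The set $Q$ is close to $v$.}
Let $\xi^*$ be the largest shift in $\NN_L[v]$, so $a^*\le L-\xi^*$. A node $c\in Q\setminus\NN_{3L}[v]$ must have $\xi_c>\xi^*+L$. For a fixed $c\notin\NN_L[v]$, this has probability $e^{-\mu L}/(|\NN_L[v]|+1)$. A union bound over $\NN_{5L}[v]$ gives
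\[
\Pr\bigl[Q\not\subseteq\NN_{3L}[v]\bigr]\le e^{h}e^{-2h}\le e^{-m}.
\]

\emph{Routes are long.}
Assume that $|Q|\le m/2$ and $Q\subseteq\NN_{3L}[v]$. For $u\in\NN_{mw}[v]$ we have $Q\subseteq\NN_{4L}[u]\subseteq\NN_{5L}[v]$ and $a(u)\le a^*+mw$. Every $c\in\NN_{4L}[u]\setminus Q$ has $a_c(u)>a^*+2mw\ge a(u)+mw$. For these $u$ and all $j\le m$, it follows that
\[
S_j(u)=\{c\in Q:D_c(u)\le jw\},
\qquad\text{where }D_c(u)=a_c(u)-\min_{c'\in Q}a_{c'}(u).
\]
Each $D_c$ changes by at most $2$ along an edge.

Suppose that an escape route $u_0,\dots,u_m$ from $v$ has length less than $mw/8$. Then all its nodes and their neighbors lie in $\NN_{mw}[v]$. Since $u_j\notin I_j$, some $c_j\in Q$ belongs to exactly one of $S_j(u_j)$ and $S_j(u')$, for a neighbor $u'$ of $u_j$. Thus $|D_{c_j}(u_j)-jw|\le2$. If $c_i=c_j$ with $i<j$, then $w\ge8$ gives
\begin{equation}\label{eq:ride}
\dist(u_i,u_j)\ge\frac{(j-i)w-4}{2}\ge\frac{(j-i)w}{4}.
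\end{equation}
Split $\{1,\dots,m\}$ into intervals from left to right: the interval that starts at $i$ ends at the last $j$ with $c_j=c_i$. Different intervals start with different members of $Q$, so there are at most $m/2$ intervals. The differences $j-i$ therefore add up to at least $m/2$. By \eqref{eq:ride} the route has length at least $mw/8$, a contradiction.

So, with probability at least $1-2e^{-m}$, we have $(\T\mathbf 1)(v)\le e^{-\theta mw/8}\le e^{-m}$. Otherwise it is at most $1$. Its expectation is at most $3e^{-m}\le e^{-m/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Fix a node $v_0$. Call scale $i$, and each of its phases, \emph{good} if
\[
|\NN_{6L_i}[v_0]|\le e^h\,|\NN_{L_i/2}[v_0]|.
\]
Since $6L_i=L_{i+1}/2$, the product of the $q$ ratios of these ball sizes is at most $n\le e^k$. So at most $k/h=q/2$ scales are not good. If scale $i$ is good, every $v$ with $\dist(v_0,v)\le kw\le L_i/2$ satisfies the hypothesis of Lemma~\ref{lem:routes} at that scale.

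Let $\rho_p$ be the product of the factors $e^{-m/2}$ over the good phases after phase $p$. We show by downward induction on $p$ that every $v$ in the component of $v_0$ satisfies
\begin{equation}\label{eq:induction}
W_p(v)\le\rho_p+e^{\theta(\dist(v_0,v)-kw)}.
\end{equation}
This holds for $p=P$, as $\rho_P=1$. It also holds whenever $\dist(v_0,v)\ge kw$, as $W_p\le1$. Assume \eqref{eq:induction} for $p$, and let $\dist(v_0,v)<kw$. An escape route of length $\ell$ from $v$ ends within distance $\dist(v_0,v)+\ell$ of $v_0$. Hence
\[
(\T_pW_p)(v)\le\rho_p\,(\T_p\mathbf 1)(v)+e^{\theta(\dist(v_0,v)-kw)}.
\]
Take expectations, using Lemma~\ref{lem:routes} if phase $p$ is good and $\T_p\mathbf 1\le1$ otherwise. This proves \eqref{eq:induction} for $p-1$.

The good phases contain at least $(q/2)(32k/q)=16k$ steps, so $\rho_0\le e^{-8k}$. Also $\theta kw\ge8k$. Thus $W_0(v_0)\le2e^{-8k}\le2n^{-8}$.
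\end{proof}

\section{Analysis of the deterministic algorithm}\label{sec:det}

Here $J$, $\eta$, and $\delta$ are the parameters of Algorithm~\ref{alg:det}.

\begin{lemma}\label{lem:halving}
If iteration $t$ leads from $x$ to $x'$, then $\Res_{t\eta}(x')\le\frac12\Res_{(t-1)\eta}(x)$.
\end{lemma}
\begin{proof}
Let $\beta=t\eta$ and $R=\Res_{\beta-\eta}(x)$. We need two facts. First, $\Gain_\beta(x,y)+\eta M(x,y)\le R$ for every $y$, so
\begin{equation}\label{eq:size}
\Gain_\beta(x,y)\ge0\quad\Longrightarrow\quad M(x,y)\le R/\eta .
\end{equation}
Second, every set $B$ and every labeling $y$ satisfy
\begin{equation}\label{eq:restrict}
\Gain_\beta\bigl(x,\Step(x,\NN[B],\beta)\bigr)\ge\Gain_\beta(x,y)-\sum_{f:\,o(f)\notin B}M_f(x,y).
\end{equation}
Indeed, the step may choose the labeling $z$ that equals $y$ on $\NN[B]$ and $x$ elsewhere. It has $M(x,z)\le M(x,y)$. Moreover, $f(z)=f(y)$ if $o(f)\in B$, and $f(z)\le f(y)+M_f(x,y)$ for every $f$.

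Let $y^*$ attain $\Res_\beta(x)$. Apply \eqref{eq:restrict} to $y^*$ and the random set $A$. By Lemma~\ref{lem:mpx} and \eqref{eq:size},
\[
\E\Gain_\beta(x,Y)\ge\Res_\beta(x)-\delta M(x,y^*)\ge\Res_\beta(x)-\delta R/\eta .
\]
Every outcome of $Y$ has nonnegative gain, so \eqref{eq:size} also gives $\pi(V)=\E M(x,Y)\le R/\eta$. Now apply \eqref{eq:restrict} to $Y$ and the fixed set $A'$, and take expectations:
\[
\Gain_\beta(x,x')\ge\E\Gain_\beta(x,Y)-\pi(V\setminus A')\ge\Res_\beta(x)-2\delta R/\eta .
\]
Finally, \eqref{eq:triangle} gives $\Res_\beta(x')\le\Res_\beta(x)-\Gain_\beta(x,x')\le2\delta R/\eta=R/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
We bounded the running time in Section~\ref{sec:derand}. The initial residual at price $0$ is at most $\tot$. By Lemma~\ref{lem:halving}, the final residual at price $J\eta=\eps$ is at most $2^{-J}\tot\le\tot/n^4$.
\end{proof}

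\subsection{Technical claims and proofs}

We now prove the two clustering lemmas. In this subsection all distances are in $F$.

\begin{proof}[Proof of Lemma~\ref{lem:mpx}]
Let $p=\delta/4$ and $D=\lceil p^{-1}\ln(2n/\delta)\rceil$. Each node $c$ draws $\xi_c=\min\{\gamma_c,D\}$, where $\gamma_c$ is an integer with $\Pr[\gamma_c\ge t]=(1-p)^t$ for $t=0,1,\dots$. Let $a_c(v)=\dist(v,c)-\xi_c$. A node $v$ joins $A$ if it has a \emph{center}, that is, a node $c$ with $a_c(v)\le a_{c'}(v)-2$ for all $c'\ne c$. As $a_v(v)\le0$, only nodes within distance $D+2$ matter, and the center is within distance $D$. Each $a_c$ changes by at most $1$ along an edge, so adjacent nodes of $A$ have the same center. Thus $A$ is $2D$-bounded.

Some value is truncated with probability at most $n(1-p)^D\le\delta/2$. Consider the untruncated values, and say that $c$ wins at $v$ if it minimizes $a_c(v)$, with ties broken by identifiers. Given the other values, $c$ wins exactly when $\gamma_c\ge z$, for some integer $z\ge0$. If $\gamma_c\ge z+2$, then $c$ is a center for $v$. Summing over $c$, the node $v$ has a center with probability at least $(1-p)^2\ge1-\delta/2$.
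\end{proof}

For Lemma~\ref{lem:prepared} we use two published results.

\begin{theorem}[{\cite[Theorem~1.1]{GG24}}]\label{thm:nd}
In $\Ot(\log^2n)$ deterministic rounds, the nodes of any $n$-node graph can be colored with $O(\log n)$ colors so that every component of every color class has diameter $O(\log n)$.
\end{theorem}

The second is the case of two labels and equal probabilities of the rounding lemma of Faour et al.\ \cite{FGG23}, in the form of \cite[Lemma~2.2]{GG24}.

\begin{lemma}[Local rounding]\label{lem:rounding}
Consider a graph with a given proper $K$-coloring, nonnegative utilities on its nodes, and nonnegative costs on its edges. Let $0<p\le1/2$. Let $\mathbf u$ be $p$ times the total utility, let $\mathbf c$ be $p^2$ times the total cost, and suppose that $\mathbf c\le\mathbf u/2$. Then $O(\log^2(1/p)+\log(1/p)\log^*K)$ deterministic rounds suffice to find a node set $X$ whose utility, minus the cost of the edges inside $X$, is at least $0.9(\mathbf u-\mathbf c)$.
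\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:prepared}]
Let $K=2^b=O(\log n)$, with $b\ge1$, bound the number of colors in Theorem~\ref{thm:nd}. Set $s=\lceil36(b+1)^2/\delta\rceil$.

\emph{Preprocessing.}
Apply Theorem~\ref{thm:nd} to $F^{4s(b+1)}$, and call the components of the color classes \emph{clusters}. This takes $\delta^{-1}\cdot\Ot(\log^2n)$ rounds. Any two nodes of a cluster are at distance $O(sb\log n)$, and distinct clusters of one color are at distance more than $4s(b+1)$.

For $0\le i\le b+1$, let $\KK_i(v)$ be the set of clusters within distance $2si$ of $v$. These clusters have distinct colors, so
\[
1=|\KK_0(v)|\le\dots\le|\KK_{b+1}(v)|\le2^b .
\]
Hence there is an $i\le b$ with $|\KK_{i+1}(v)|\le2|\KK_i(v)|$. Take the smallest one and let $j=\lceil\log_2|\KK_{i+1}(v)|\rceil$. We call $(i,j)$ the \emph{type} of $v$. There are at most $(b+1)^2$ types.

\emph{Answering a query.}
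Initially $A$ is empty and all nodes are \emph{active}. A node stops being active when it joins $A$ or is discarded. A \emph{sweep} runs the following selection and carving once for each type. We perform $\lceil18\ln(2/\delta)\rceil$ sweeps.

\emph{Selection.}
Let $B$ be the set of active nodes of the current type $(i,j)$. Given a set $X$ of clusters, say that a cluster $C$ \emph{captures} $v\in B$ if $X\cap\KK_{i+1}(v)=\{C\}$ and $C\in\KK_i(v)$. Let $X_C$ be the indicator of $C\in X$, and consider
\begin{equation}\label{eq:estimator}
\sum_{C\in\KK_i(v)}X_C-\sum_{C\in\KK_i(v)}\ \sum_{C'\in\KK_{i+1}(v)\setminus\{C\}}X_CX_{C'}.
\end{equation}
This equals $|X\cap\KK_i(v)|\cdot(2-|X\cap\KK_{i+1}(v)|)$. So it is $1$ if $v$ is captured, and at most $0$ otherwise.

Multiply \eqref{eq:estimator} by $\pi(v)$ and sum over $v\in B$. The result is a utility minus a cost, as in Lemma~\ref{lem:rounding}, on the graph that joins two clusters if they lie in a common set $\KK_{i+1}(v)$. The decomposition colors this graph properly with $K$ colors. Let $p=2^{-j-1}$. Every $v\in B$ has $p|\KK_i(v)|\ge1/8$ and $p|\KK_{i+1}(v)|\le1/2$. Hence $\mathbf u\ge\pi(B)/8$ and $\mathbf c\le\mathbf u/2$. In $O(b^2)$ rounds of the cluster graph, Lemma~\ref{lem:rounding} finds a set $X$ for which the captured nodes have weight at least $0.9\,\pi(B)/16\ge\pi(B)/18$.

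\emph{Carving.}
Let $B_C$ be the set of nodes captured by $C$. If $\dist(v,v')\le2s$, then $\KK_i(v)\subseteq\KK_{i+1}(v')$. So different sets $B_C$ are at distance more than $2s$, and their radius-$s$ neighborhoods are disjoint. For each nonempty $B_C$, choose $t\in\{1,\dots,s\}$ to minimize the weight of the active nodes at distance exactly $t$ from $B_C$. Discard those nodes. The active nodes at distance less than $t$ from $B_C$ form a \emph{part}, which joins $A$.

\emph{The set $A$ is bounded.}
Parts that are formed together are not adjacent. Once a part is formed, it has no active neighbor, so it is not adjacent to any later part. Each component of $F[A]$ therefore lies in one part. A part lies within distance $2sb+s$ of one cluster, so $A$ is $O(sb\log n)$-bounded.

\emph{The set $A$ is heavy.}
In a sweep, each type loses at least $1/18$ of the active weight that it has at its turn. So the total active weight is multiplied by at most $17/18$, and after the last sweep it is at most $\delta\,\pi(V)/2$. Each carving discards at most a $1/s$ fraction of the active weight. The total discarded weight is thus at most
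\[
\frac{(b+1)^2}{s}\sum_{l\ge0}\Bigl(\frac{17}{18}\Bigr)^l\pi(V)\le\frac\delta2\,\pi(V).
\]
Together, $\pi(V\setminus A)\le\delta\,\pi(V)$.

\emph{Running time.}
A round of the cluster graph takes $O(sb\log n)$ rounds of $F$. So do the computation of the utilities and costs, and a carving. A query has $O(b^2\log(1/\delta))$ selections, and hence takes $O(sb^5\log n\log(1/\delta))$ rounds. Since $b=O(\log\log n)$, this is $\delta^{-1}\log(1/\delta)\cdot\Ot(\log n)$.
\end{proof}

\end{document}
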